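# A Second-Moment Proof of the Asymptotic Coverage of CoinDICE

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof that the CoinDICE confidence interval of Dai et al. (2020) for off-policy evaluation has asymptotically exact coverage. After a rescaling of coordinates, the estimated policy value is a Fréchet differentiable function of a single mean in a Hilbert space. One second-moment bound then reduces the problem to the scalar central limit theorem. The proof uses no empirical process theory and quotes no result on empirical likelihood. It allows general $f$-divergences and infinite-dimensional classes for both players, and it drops the original compactness and Lipschitz conditions. We also make explicit a positive-variance condition, without which the original statement is false.

## 1 Introduction

Off-policy evaluation estimates the value of a policy from data that other policies have collected. When the estimate decides whether the policy is deployed, it should come with a confidence interval. CoinDICE (Dai et al., 2020) provides one without knowledge of the behavior policy. It writes the policy value as the value of a Lagrangian, and reports every value obtainable by reweighting the data within a small $f$-divergence ball. Its main guarantee, Theorem 2 of that paper, is that the $\chi^2$ distribution with one degree of freedom calibrates the ball, however many constraints there are.

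However, the proof of this guarantee rests on a large body of theory. It verifies that the value is Hadamard differentiable on a space of signed measures, and then invokes the general coverage theorem of Duchi et al. (2021). That theorem in turn relies on weak convergence of the empirical process, a variance expansion that is uniform over a function class, and a functional delta method.

In this work, we replace the whole chain by three short lemmas. The Lagrangian is affine in each argument, so it is an inner product between a vector depending on the parameters and a vector depending on the data. A diagonal rescaling makes the first vector range over a compact set and leaves the second square-integrable. Uniformity over parameters and weights then follows from Cauchy–Schwarz. Beyond basic facts about Hilbert spaces, we use only the minimax theorem and the classical limit theorems for real random variables.

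## 2 Preliminaries

Consider a Markov decision process with states $S$, actions $A$, rewards in $[0,R_{\max}]$, discount factor $\gamma$ and initial distribution $\mu_0$. Let $\rho_\pi$ be the normalized value of a target policy $\pi$. A sample is a tuple $x=(s_0,a_0,s,a,r,s',a')$. Here $(s,a)$ follows an unknown distribution $d^{\mathcal D}$, the environment generates $r$ and $s'$, the state $s_0$ follows $\mu_0$, and $\pi$ chooses $a_0$ and $a'$. We observe i.i.d. samples $x_1,\dots,x_n$, and $\mathbb E$ denotes expectation under their law. For a probability vector $w$, we write $\mathbb E_w[g]=\sum_i w_i g(x_i)$. All functions of the data are assumed measurable.

Let $\phi:S\times A\to\mathbb R^p$ be a feature map. We allow $p=\infty$, in which case $\mathbb R^p$ means the square-summable sequences. The Lagrangian of CoinDICE is the expectation of

$$
\ell(x;\tau,\beta)=(1-\gamma)\beta^\top\phi(s_0,a_0)+\tau(s,a)\big(r+\gamma\beta^\top\phi(s',a')-\beta^\top\phi(s,a)\big).
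$$

As in Dai et al. (2020, Section 4 and Appendix E.1), the pair $\theta=(\tau,\beta)$ ranges over a product of classes $\Theta=\mathcal F_\tau\times\mathcal F_\beta$. For $\xi\ge0$, define

$$
\hat\rho(w)=\max_{\tau\in\mathcal F_\tau}\min_{\beta\in\mathcal F_\beta}\mathbb E_w[\ell(x;\tau,\beta)],
\qquad
\mathcal K_f=\Big\{w\in\mathbb R^n_+:\ \sum_i w_i=1,\ \sum_i f(nw_i)\le\xi\Big\}.
$$

Thus $\mathcal K_f$ is the $f$-divergence ball of radius $\xi/n$ around the empirical distribution. The confidence set is

$$
C^f_{n,\xi}=\{\hat\rho(w):w\in\mathcal K_f\}.
$$

We keep the standing convention of Dai et al. that there is no approximation error, so that $\max_\tau\min_\beta\mathbb E[\ell]=\rho_\pi$. Without this convention, everything below holds with that population value in place of $\rho_\pi$.

A *saddle point* of a function $L$ on $\Theta$ is a pair $(\tau^*,\beta^*)$ such that

$$
L(\tau,\beta^*)\le L(\tau^*,\beta^*)\le L(\tau^*,\beta)\qquad\text{for all }(\tau,\beta)\in\Theta .
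$$

Its value is $\max_\tau\min_\beta L$. We use the following case of the minimax theorem (Ekeland and Témam, 1999, Chapter VI, Proposition 2.1): *on a product of two nonempty closed bounded convex subsets of Hilbert spaces, a continuous function that is affine in each argument has a saddle point.*

## 3 Asymptotic Coverage

### 3.1 Assumptions and Main Result

**Assumption 1 (Divergence).** The function $f:[0,\infty)\to[0,\infty]$ is convex and lower semicontinuous, $f(1)=0$, and $f(1+t)/t^2\to1$ as $t\to0$.

**Assumption 2 (Ratio class).** The class $\mathcal F_\tau$ is a nonempty closed bounded convex set of nonnegative functions in a separable reproducing kernel Hilbert space (RKHS), whose kernel satisfies $k(z,z)\le K^2$ on $S\times A$.

**Assumption 3 (Features).** We have $\|\phi(s,a)\|_2\le C_\phi$ on $S\times A$, and $\mathcal F_\beta=\{\beta:\|\beta\|_2\le C_\beta\}$.

These follow from Assumptions 1–3 of Dai et al., who also require $f$ to be three times differentiable near $1$, $\mathcal F_\tau$ to be compact, and $\phi$ to be Lipschitz. Separability costs nothing, since the closed span of a compact class is a separable RKHS with the same kernel bound.

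**Theorem 1 (Asymptotic coverage).** *Let Assumptions 1–3 hold, and suppose that $\mathbb E[\ell]$ has a unique saddle point $\theta^*=(\tau^*,\beta^*)$ on $\Theta$. Put $Z=\ell(x;\theta^*)$, with variance $\sigma^2$ and sample mean $\bar Z_n$. Then $C^f_{n,\xi}$ is an interval $[l_n,u_n]$, and*

$$
l_n=\bar Z_n-\sigma\sqrt{\xi/n}+o_P(n^{-1/2}),\qquad
u_n=\bar Z_n+\sigma\sqrt{\xi/n}+o_P(n^{-1/2}). \tag{1}
$$

*If $\sigma>0$, then*

$$
\lim_{n\to\infty}\mathbb P\big(\rho_\pi\in C^f_{n,\xi}\big)=\mathbb P\big(\chi^2_{(1)}\le\xi\big). \tag{2}
$$

Taking $\xi$ to be the $(1-\alpha)$-quantile of $\chi^2_{(1)}$ gives limiting coverage $1-\alpha$. Appendix A contains the complete proof.

**Remark (Positive variance):** The original statement omits the condition $\sigma>0$. It cannot be omitted: Appendix B.1 gives an instance that meets all the original hypotheses and has coverage $1$ for every $n$ and $\xi$. The condition is mild, since $\sigma^2\ge\mathbb E[\tau^*(s,a)^2\operatorname{Var}(r\mid s,a)]$.

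**Remark (Function classes):** Dai et al. first display their confidence set with $\tau\ge0$ and $\beta$ otherwise unrestricted, and pass to $\Theta$ for the analysis. The two sets agree whenever the unrestricted reweighted problems have saddle points in $\Theta$. Appendix B.2 shows that some restriction is needed in general, and that none is needed in the tabular case.

### 3.2 Reduction to a Scalar Mean

The proof shows that both players may be frozen at their population optimum:

$$
\sup_{w\in\mathcal K_f}\big|\hat\rho(w)-\mathbb E_w[Z]\big|=o_P(n^{-1/2}). \tag{3}
$$

Lemma 2 expresses $\hat\rho(w)$ as a function of one Hilbert space mean $\mathbb E_w[\Phi]$. Lemma 3 shows that this function is Fréchet differentiable at $\mathbb E[\Phi]$. Its linearization error is therefore controlled by the *norm* of $\mathbb E_w[\Phi]-\mathbb E[\Phi]$ alone, which is why no limit theorem in a function space is needed. Lemma 4 bounds the weights, and a second-moment calculation then gives (3). The same lemma computes the range of the scalar mean $\mathbb E_w[Z]$, which gives (1).

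## 4 Related Work

Reducing empirical likelihood for a differentiable functional to the case of a mean goes back to Owen (1988). Bertail (2006), Bertail et al. (2014) and Duchi et al. (2021) treat Hadamard differentiable functionals through empirical process theory. For optimal values, Shapiro (2008) derives the limit law of minimax stochastic programs, and Blanchet and Shapiro (2023) give a streamlined treatment of distributionally robust ones. Both use a functional central limit theorem and the functional delta method. Recently, Namkoong (2026) treats directionally differentiable functions of a mean by working directly with the weights. That analysis is in a fixed finite dimension, whereas both players in CoinDICE may be infinite-dimensional.

Each of our lemmas has a precedent. The expansion in Lemma 2 exhibits the losses as an elliptical class (van der Vaart and Wellner, 1996, Section 2.13), and the rescaling is Dini's classical device for convergent series. Lemma 3 is the envelope argument for the value of a game (Mills, 1956; Danskin, 1967), a version of which Dai et al. also use. Lemma 4 compresses the Huber-type lower bound on $f$ and the Euclidean bound on the weights from Duchi et al. (2021). The scalar expansion it yields is also known from Lam (2019) and from Blanchet and Shapiro (2023, Proposition 4.1), who use the same test vector for the lower bound. Our contribution is to combine these ideas so that the value becomes Fréchet differentiable in a norm controlled by second moments, which removes the functional limit theory from the proof.

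Theorem 1, like the original, concerns independent transitions. Shi et al. (2021) discuss how the calibration can fail for dependent ones. The finite-sample bound of Dai et al. is a separate result, which we do not revisit.

## 5 Conclusion

We have derived the asymptotic coverage of CoinDICE from the minimax theorem, a second-moment bound and the scalar central limit theorem. The proof also explains the single degree of freedom. To first order, CoinDICE is the normal interval for the mean of the one random variable $\ell(x;\tau^*,\beta^*)$.

# Appendix

## A Proof of Asymptotic Coverage

Give $\Theta$ the weak topology. As a closed bounded convex subset of a separable Hilbert space, it is then compact and metrizable. Let $H$ be the space of square-summable sequences, with its norm topology.

**Lemma 2 (Embedding).** *There are a continuous map $\psi:\Theta\to H$, affine in each of $\tau$ and $\beta$, and a random vector $\Phi(x)\in H$ with $\mathbb E\|\Phi\|^2<\infty$, such that almost surely*

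$$
\ell(x;\theta)=\langle\psi(\theta),\Phi(x)\rangle\qquad\text{for all }\theta\in\Theta .
$$

*Proof.* Expand $\tau=\sum_i\tau_ie_i$ in an orthonormal basis of the RKHS, and recall that $\sum_ie_i(z)^2=k(z,z)\le K^2$. List the monomials $\beta_j$, $\tau_i$ and $\tau_i\beta_j$ as $c_1(\theta),c_2(\theta),\dots$, padding with zeros if the list is finite. Each is continuous on $\Theta$. Multiplying out the definition of $\ell$ gives $\ell(x;\theta)=\sum_jc_j(\theta)g_j(x)$, where, for a constant $B$,

$$
\sum_jc_j(\theta)^2=\|\beta\|^2+\|\tau\|^2+\|\tau\|^2\|\beta\|^2\le B^2,
\qquad
\sum_jg_j(x)^2\le C_\phi^2+K^2R_{\max}^2+4K^2C_\phi^2 .
$$

In particular, the series for $\ell$ converges absolutely and $\ell$ is bounded.

Let $t_j=\sum_{i\ge j}(\mathbb E[g_i^2]+2^{-i})$ and $\lambda_j=t_j^{1/4}$, so that $\lambda_j\downarrow0$. Set $\psi=(\lambda_jc_j)_j$ and $\Phi=(g_j/\lambda_j)_j$. Then

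$$
\mathbb E\|\Phi\|^2\le\sum_j\frac{t_j-t_{j+1}}{\sqrt{t_j}}\le2\sum_j\big(\sqrt{t_j}-\sqrt{t_{j+1}}\big)<\infty .
$$

The truncation of $\psi$ to its first $J$ coordinates is continuous and lies within $\lambda_JB$ of $\psi$. Hence $\psi$ is a uniform limit of continuous maps. ∎

For $m\in H$, define

$$
G(m)=\max_{\tau\in\mathcal F_\tau}\min_{\beta\in\mathcal F_\beta}\langle\psi(\tau,\beta),m\rangle,
\qquad m_0=\mathbb E[\Phi].
$$

Then $\hat\rho(w)=G(\mathbb E_w[\Phi])$ and $\rho_\pi=G(m_0)=\langle\psi(\theta^*),m_0\rangle=\mathbb E[Z]$. Since $\psi$ is bounded, $G$ is Lipschitz.

**Lemma 3 (Fréchet differentiability).** *As $m\to m_0$, we have $G(m)=\langle\psi(\theta^*),m\rangle+o(\|m-m_0\|)$.*

*Proof.* By the minimax theorem, $\langle\psi(\cdot),m\rangle$ has a saddle point. Let $(\tau_m,\beta_m)$ be any one. As $m\to m_0$, the saddle inequalities pass to the limit along any convergent subsequence, because $\psi$ is continuous. Every limit point is thus a saddle point for $m_0$. By uniqueness and compactness, $(\tau_m,\beta_m)\to\theta^*$.

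Apply the saddle inequalities first for $m$ and then for $m_0$:

$$
\begin{aligned}
G(m)&\le\langle\psi(\tau_m,\beta^*),m\rangle\le G(m_0)+\langle\psi(\tau_m,\beta^*),m-m_0\rangle,\\
G(m)&\ge\langle\psi(\tau^*,\beta_m),m\rangle\ge G(m_0)+\langle\psi(\tau^*,\beta_m),m-m_0\rangle.
\end{aligned}
$$

Both $\psi(\tau_m,\beta^*)$ and $\psi(\tau^*,\beta_m)$ tend to $\psi(\theta^*)$ in norm, which proves the claim. ∎

**Lemma 4 (Weights).** *For $w\in\mathcal K_f$, write $v=nw-\mathbf 1$.*

*(a) We have $\|v\|_2\le C$, where $C$ depends only on $f$ and $\xi$.*

*(b) If $y^{(n)}\in\mathbb R^n$ are unit vectors whose entries sum to zero, and $\|y^{(n)}\|_\infty\to0$, then $\max_{w\in\mathcal K_f}\langle y^{(n)},v\rangle\to\sqrt\xi$.*

*Proof.* Fix $c>1$. Choose $\delta\in(0,1)$ such that $t^2/c^2\le f(1+t)\le c^2t^2$ for $|t|\le\delta$. For $|t|>\delta$, convexity and $f(1)=0$ give $f(1+t)\ge\delta|t|/c^2$. So for all $t\ge-1$,

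$$
|t|\le c\sqrt{f(1+t)}+\frac{c^2}{\delta}f(1+t).
$$

Since $\sum_if(1+v_i)\le\xi$, Cauchy–Schwarz shows that every unit vector $y$ satisfies

$$
\langle y,v\rangle\le c\sqrt\xi+\frac{c^2\xi}{\delta}\|y\|_\infty .
$$

As $\|y\|_\infty\le1$, this proves (a). It also bounds the upper limit in (b) by $c\sqrt\xi$.

Conversely, take $v=\sqrt\xi\,y^{(n)}/c$. Its entries sum to zero, and for large $n$ they lie in $[-\delta,\delta]$. Then $\sum_if(1+v_i)\le c^2\|v\|_2^2=\xi$, so $(\mathbf 1+v)/n\in\mathcal K_f$. The lower limit in (b) is therefore at least $\sqrt\xi/c$. Let $c\downarrow1$. ∎

**Proof of Theorem 1.** The set $C^f_{n,\xi}$ is the image of the nonempty compact convex set $\mathcal K_f$ under the continuous map $w\mapsto G(\mathbb E_w[\Phi])$. It is therefore an interval $[l_n,u_n]$.

*Linearization.* Put $Y_i=\Phi(x_i)-m_0$. By Lemma 4(a) and Cauchy–Schwarz, every $w\in\mathcal K_f$ satisfies

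$$
\big\|\mathbb E_w[\Phi]-m_0\big\|
=\Big\|\frac1n\sum_i(1+v_i)Y_i\Big\|
\le\Big\|\frac1n\sum_iY_i\Big\|+\frac Cn\Big(\sum_i\|Y_i\|^2\Big)^{1/2}.
$$

The two terms on the right do not depend on $w$. The $Y_i$ are i.i.d. and centered, so these terms have second moments $\mathbb E\|Y_1\|^2/n$ and $C^2\mathbb E\|Y_1\|^2/n$. Hence

$$
\sup_{w\in\mathcal K_f}\big\|\mathbb E_w[\Phi]-m_0\big\|=O_P(n^{-1/2}). \tag{4}
$$

Since $\langle\psi(\theta^*),\mathbb E_w[\Phi]\rangle=\mathbb E_w[Z]$, Lemma 3 turns (4) into (3).

*Endpoints.* If $\sigma=0$, then $Z$ is almost surely constant and (1) is immediate from (3). Suppose $\sigma>0$. Let $Z_i=\ell(x_i;\theta^*)$ and $\hat\sigma_n^2=\frac1n\sum_i(Z_i-\bar Z_n)^2$. Almost surely $\hat\sigma_n\to\sigma$, and $Z$ is bounded. So almost surely the vectors with entries

$$
y^{(n)}_i=\frac{Z_i-\bar Z_n}{\sqrt n\,\hat\sigma_n}
$$

are defined for large $n$ and satisfy the hypotheses of Lemma 4(b). Moreover,

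$$
\mathbb E_w[Z]=\bar Z_n+\frac{\hat\sigma_n}{\sqrt n}\langle y^{(n)},v\rangle .
$$

Applying Lemma 4(b) to $y^{(n)}$ and to $-y^{(n)}$, and using (3), gives (1).

*Coverage.* We have $\rho_\pi\in[l_n,u_n]$ exactly when $\max\{l_n-\rho_\pi,\rho_\pi-u_n\}\le0$. By (1),

$$
\frac{\sqrt n}{\sigma}\max\{l_n-\rho_\pi,\ \rho_\pi-u_n\}
=\frac{\sqrt n\,|\bar Z_n-\rho_\pi|}{\sigma}-\sqrt\xi+o_P(1).
$$

By the central limit theorem, the right side converges in distribution to $|N|-\sqrt\xi$, where $N$ is standard normal. This limit has no atom at $0$. The coverage therefore tends to $\mathbb P(N^2\le\xi)$, which is (2). ∎

## B Scope of the Statement

This appendix supports the two remarks in Section 3.1. It is not used in the proof of Theorem 1.

### B.1 Zero Variance

**Example (Deterministic MDP):** Take one state and one action, with $r=1$, $\gamma=1/2$ and $\phi=1$. Let $\mathcal F_\tau=[0,2]$ and $\mathcal F_\beta=[-4,4]$. Then

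$$
\ell(x;\tau,\beta)=1-(1-\tau)(1-\beta/2).
$$

The unique saddle point is $(1,2)$, and its value is $\rho_\pi=1$. Reweighting changes nothing, so $C^f_{n,\xi}=\{1\}$. The coverage is $1$, and (2) fails.

### B.2 Unrestricted Classes

If $\tau\ge0$ and $\beta\in\mathbb R^p$ are otherwise unrestricted, then $\hat\rho(w)$ becomes the maximum of $\mathbb E_w[\tau\cdot r]$ subject to

$$
\mathbb E_w\big[(1-\gamma)\phi(s_0,a_0)+\tau(s,a)\big(\gamma\phi(s',a')-\phi(s,a)\big)\big]=0. \tag{5}
$$

For this version, regularity of the population solution does not suffice.

**Example (Continuous states):** Take $S=[0,1]$, one action, $\gamma\in(0,1)$ and $\phi(s)=((s/2)^j)_{j\ge0}$. Let $s_0,s,s'$ be independent and uniform, and let $r$ be an independent fair coin in $\{0,1\}$. The population solution is unique up to null sets, with $\tau^*=1$ and $\beta^{*\top}\phi=1/(2(1-\gamma))$, and $\sigma^2=1/4$. Constraint (5) says that all moments of the signed measure

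$$
\sum_iw_i\big[(1-\gamma)\delta_{s_{0,i}}+\tau(s_i)(\gamma\delta_{s_i'}-\delta_{s_i})\big]
$$

vanish, so the measure is zero. But the $3n$ sampled states are almost surely distinct, and then the measure gives mass $1-\gamma$ to the initial states. Thus (5) is infeasible for every $w$, and the unrestricted confidence set is empty.

**Corollary 5 (Tabular case).** *Let $S\times A$ and $p$ be finite, and let Assumption 1 hold. Suppose the unrestricted population Lagrangian has a unique saddle point $\theta^*$, with value $\rho_\pi$ and $\sigma>0$. Then (2) holds for the unrestricted confidence set.*

*Proof.* Choose $M>\max\{\|\tau^*\|_2,\|\beta^*\|_2\}$, and define $\Theta$ by $\tau\ge0$, $\|\tau\|_2\le M$ and $\|\beta\|_2\le M$. A saddle point on $\Theta$ at which both norm bounds are slack is an unrestricted saddle point, because a local extremum of an affine function on a convex set is global.

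The population saddle points on $\Theta$ form a convex set containing $\theta^*$. A second one would give others arbitrarily close to $\theta^*$, contradicting unrestricted uniqueness. So Theorem 1 applies on $\Theta$.

By (4) and the first paragraph of the proof of Lemma 3, with probability tending to one the norm bounds are slack at the saddle points for all $w\in\mathcal K_f$. On this event the restricted and unrestricted confidence sets coincide. ∎
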